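# SELECTIONS OF SUBDIFFERENTIALS AND THE DETERMINATION OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

It is shown that a maximal monotone operator need not be determined by its domain together with one element of each of its values. On every infinite dimensional Banach space there are two lsc convex functions whose subdifferentials are different, have the same domain, and intersect at every point of it. In a separable space or a Hilbert space this domain can be dense. No such pair exists, in any Banach space, if one of the two functions is continuous on the common domain. In a Hilbert space, a maximal monotone operator with a cyclically monotone selection is always a subdifferential.

## 1. INTRODUCTION AND PREREQUISITES

Rockafellar [12] proved that the subdifferential of a proper lower semicontinuous (lsc) convex function on a Banach space is maximal monotone and determines the function up to a constant. In $\mathbb R^n$ it is enough to know the domain of the subdifferential and one subgradient at each of its points. This leads to the following question.

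**(Q)** *Two maximal monotone operators $A$ and $B$ have the same domain, and $A(x)\cap B(x)\neq\emptyset$ at every point of it. Does it follow that $A=B$?*

The affirmative answers known to us restrict either the common element or the domain. In a Hilbert space, $A=B$ if $A(x)$ and $B(x)$ always have the same element of least norm. This goes back to Crandall and Pazy [3] and underlies the notion of a principal section in Brezis [1, Chapter II]. For convex functions bounded from below, even the norm of that element suffices [9]. For arbitrary common elements, Burachik, Martínez-Legaz and Rocco [2] answered (Q) affirmatively when the domain is "convex-like", in particular when it is convex; see also Kocourek [5] for subdifferentials. For domains with nonempty interior see [11] and [8, Corollary 4.2].

In this article we show that the answer to (Q) is negative in every infinite dimensional Banach space, already for subdifferentials (Theorem 3). The example is explicit, and its domain is the union of just two convex sets. At each point of this domain, one of the two subdifferentials even contains the other.

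We then identify the obstruction. Daniilidis [4] introduced $\sigma$-cyclic monotonicity, a version of cyclic monotonicity for infinite cycles, and showed that $\partial f$ has this property whenever $f$ is continuous on $\operatorname{dom}(\partial f)$. We prove that (Q) has an affirmative answer for two subdifferentials as soon as one of the functions belongs to this class. This holds in every Banach space, with no assumption on the domain or on the common subgradients. It follows from a necessary and sufficient condition (Theorem 8). Finally, in a Hilbert space, we show that one cyclically monotone selection forces a maximal monotone operator to be a subdifferential (Theorem 10). For the selection of least norm this is classical [1, Chapter II].

Our notation is as follows. $X$ is a real Banach space with dual $X^*$, and $\langle p,x\rangle$ is the value of $p\in X^*$ at $x\in X$. We write $B_r(x)$ for a closed ball, and $t^\pm=\max\{\pm t,0\}$ for real $t$. Convex functions take values in $\mathbb R\cup\{+\infty\}$ and are not identically $+\infty$. The Fenchel conjugate of $f$ is $f^*$, and for $x\in\operatorname{dom}(f)$
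$$\partial f(x)=\{p\in X^*: f(y)-f(x)\ge\langle p,y-x\rangle\ \text{ for all } y\in X\}.$$
For $A:X\to2^{X^*}$ we set $\operatorname{dom}(A)=\{x:A(x)\ne\emptyset\}$. As in [4], a function is *continuous on a subset $S$ of its domain* if its restriction to $S$ is continuous.

We use freely Ekeland's principle and the sum rule for subdifferentials when one summand is finite and continuous [10]. In Hilbert spaces we also use the basic facts on resolvents, sums of maximal monotone operators and Moreau envelopes [1].

## 2. MAIN RESULTS

**DEFINITION 1.** A *selection* of $A$ is a map $s:\operatorname{dom}(A)\to X^*$ with $s(x)\in A(x)$ for every $x\in\operatorname{dom}(A)$. Two operators *share a selection* if they have the same domain and their values intersect at every point of it.

No regularity is required of a selection. We need the following results of [12].

**THEOREM 2.** *Every cyclically monotone operator is contained in the subdifferential of an lsc convex function. Such a subdifferential is maximal monotone, and it determines the function up to an additive constant.*

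Consequently, for lsc convex $f$ and $g$,
$$\operatorname{dom}(\partial f)=\operatorname{dom}(\partial g)\ \text{ and }\ f-g\text{ constant on this set}\quad\Longrightarrow\quad\partial f=\partial g.\tag{1}$$
Indeed, for $p\in\partial f(x)$ and $q\in\partial g(y)$ we then have
$$\langle p,y-x\rangle\le f(y)-f(x)=g(y)-g(x)\le\langle q,y-x\rangle,$$
and maximality applies.

Our first result answers (Q). Like the example in [4, Proposition 8], it is built from a discontinuous function of $\ell^1$ type, here the total variation of a sequence.

**THEOREM 3.** *Let $X$ be an infinite dimensional Banach space. There are lsc convex functions $f,g$ on $X$ and disjoint parallel affine subspaces $D_+,D_-$ such that:*

(i) $\operatorname{dom}(\partial f)=\operatorname{dom}(\partial g)=D_+\cup D_-$;

(ii) *$\partial f(x)\subseteq\partial g(x)$ for $x\in D_+$, and $\partial g(x)\subseteq\partial f(x)$ for $x\in D_-$;*

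(iii) *$f-g=2$ on $D_+$ and $f-g=-2$ on $D_-$.*

*Thus $\partial f$ and $\partial g$ are different maximal monotone operators which share a selection. If $X$ has an infinite dimensional separable quotient, in particular if $X$ is separable or Hilbert, then $D_+$ and $D_-$ can be taken dense.*

**PROOF:** Choose a biorthogonal sequence $(e_k,e_k^*)_{k\ge1}$ in $X\times X^*$, scaled so that $\|e_k\|=8^{-k}$. In this proof $x_k$ denotes the coordinate $\langle e_k^*,x\rangle$. Every bounded real sequence $(t_k)$ is the sequence of coordinates of the vector $\sum t_ke_k$. Put $w=\sum e_k$ and
$$Y=\{x:x_k=0\text{ for all large }k\},\qquad D_\pm=\pm w+Y.$$

If $X$ has an infinite dimensional separable quotient, take a biorthogonal sequence with dense linear span in that quotient [6, Section 1.f] and lift it to $X$. Then $Y$ contains the preimage of a dense subspace under an open map, so $Y$ is dense.

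Set
$$d_k(x)=x_{k+1}-x_k,\qquad v_k(x)=\big(|d_k(x)|+|x_k|-1\big)^+,$$
$$u_k=(1-4^{-k})|d_k|+d_k+v_k=2(1-4^{-k})d_k^++4^{-k}d_k+v_k,\tag{2}$$
and define
$$f(x)=x_1+\sum_{k\ge1}u_k(x),\qquad g(x)=f(-x).$$
Each $u_k$ is convex and Lipschitz. By the definition of $v_k$,
$$|d_k(x)|\le1-|x_k|+v_k(x).\tag{3}$$
Hence $u_k+4^{-k}\ge\frac34(2d_k^++v_k)\ge0$. It follows that $f$ is well defined, convex and lsc. Also $f(0)=0$.

If $f(x)<+\infty$, then $\sum v_k(x)$ and $\sum d_k(x)^+$ converge. By (3), $|x_k|\le1+v_k(x)$. The sequence $(x_k)$ is therefore bounded, so $\sum|d_k(x)|$ converges, and $L(x)=\lim x_k$ exists and lies in $[-1,1]$. Thus $\operatorname{dom}(f)$ and $\operatorname{dom}(g)$ both equal the set where $\sum(|d_k|+v_k)$ is finite. On this set
$$f=\Phi+L,\qquad g=\Phi-L,\qquad\text{where }\ \Phi=\sum_{k\ge1}\big[(1-4^{-k})|d_k|+v_k\big].\tag{4}$$

This gives (iii). It also shows that $f-g=2L$ attains its maximum at the points of $D_+$ and its minimum at the points of $D_-$, which gives (ii). Since $D_-=-D_+$, it suffices to prove (i) for $f$.

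**CLAIM A.** *$D_+\cup D_-\subseteq\operatorname{dom}(\partial f)$.*

Suppose $x_k=\theta\in\{-1,1\}$ for $k\ge N$. Then $u_k(x)=0$ for $k\ge N$. Given $y\in\operatorname{dom}(f)$, put
$$\rho_k=|y_k-\theta|,\qquad S=\sum_{k\ge N}4^{-k}\rho_k,\qquad V=\sum_{k\ge N}v_k(y).$$
Both sums are finite. By (3), $|d_k(y)|\le\rho_k+v_k(y)$, so $\rho_{k+1}\le2\rho_k+v_k(y)$. Therefore $S\le\rho_N/4+S/2+V/16$, that is, $S\le\rho_N/2+V/8$. From (2),
$$\sum_{k\ge N}u_k(y)\ge V-\sum_{k\ge N}4^{-k}|d_k(y)|\ge V-S-V/4\ge-\rho_N.$$

So $f$ dominates the Lipschitz function $y\mapsto y_1+\sum_{k<N}u_k(y)-|y_N-\theta|$ and agrees with it at $x$. Hence $f\ge f(x)-M\|\cdot-x\|$ for some $M$. The Hahn–Banach theorem now gives $\partial f(x)\neq\emptyset$.

**CLAIM B.** *$\operatorname{dom}(\partial f)\subseteq D_+\cup D_-$.*

Let $p\in\partial f(x)$. We only consider indices $N$ with $2^N\ge\|p\|$. Given a bounded sequence $(y_k)$ with $y_k=x_k$ for $k\le N$, put $r_k=x_k-y_k$. The vector $y=x-\sum_{k>N}r_ke_k$ has coordinates $y_k$, and
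$$f(x)-f(y)\le\langle p,x-y\rangle\le\frac12\sum_{k>N}4^{-k}|r_k|.\tag{5}$$

Suppose first that $|x_k|>1$ for all large $k$. Then $\theta=L(x)$ equals $\pm1$, and we can choose $N$ so that $\rho_k:=\theta x_k-1>0$ for $k\ge N$. Take $y_k=\theta$ for $k>N$. Since $\sum_{k\ge N}|d_k(x)|\ge\rho_N$, the terms of $\Phi(x)$ with $k\ge N$ add up to
$$\sum_{k\ge N}\big[(2-4^{-k})|d_k(x)|+\rho_k\big]\ge(2-4^{-N})\rho_N+\sum_{k\ge N}\rho_k.$$
The corresponding terms of $\Phi(y)$ add up to $(2-4^{-N})\rho_N+\rho_N$. As $L(y)=L(x)$, formula (4) yields $f(x)-f(y)\ge\sum_{k>N}|r_k|>0$. This contradicts (5).

We can therefore choose $N$ with $|x_N|\le1$. The function
$$\tau(t)=t+|t|-1=\max\{2t-1,-1\}$$
is nondecreasing and $2$-Lipschitz. It maps $[-1,1]$ into itself and fixes $\pm1$. Its iterates take every $t\in[-1,1)$ to $-1$ in finitely many steps. Define $y_{k+1}=\tau(y_k)$ for $k\ge N$. Then $y\in D_+\cup D_-$, and we show that $x=y$.

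For $k\ge N$ we have $d_k(y)=|y_k|-1\le0$ and $v_k(y)=0$, so $u_k(y)=4^{-k}d_k(y)$. Put $V=\sum_{k\ge N}v_k(x)$. By (2), and since $r_N=0$,
$$f(x)-f(y)\ge V+\sum_{k\ge N}4^{-k}(r_{k+1}-r_k)=V+3\sum_{k>N}4^{-k}r_k.\tag{6}$$

By (3), $x_{k+1}\ge\tau(x_k)-v_k(x)$. Hence $r_{k+1}^-\le2r_k^-+v_k(x)$ for $k\ge N$. The finite sum $R=\sum_{k>N}4^{-k}r_k^-$ therefore satisfies $R\le R/2+V/16$, so $6R\le V$. Substituting $r_k=|r_k|-2r_k^-$ in (6), we obtain
$$f(x)-f(y)\ge3\sum_{k>N}4^{-k}|r_k|.$$
Together with (5), this forces all $r_k$ to vanish. Claim B and assertion (i) follow.

Finally, $\partial f\ne\partial g$ by (iii) and Theorem 2. □

**COROLLARY 4.** *A Banach space $X$ is finite dimensional if, and only if, any two subdifferentials of lsc convex functions on $X$ which share a selection are equal.*

**PROOF:** One implication is Theorem 3. For the other, let $\dim X<\infty$, let $\partial f$ and $\partial g$ share a selection, and fix $a$ in the relative interior of $\operatorname{dom}(f)$. For $x\in\operatorname{dom}(\partial f)$, the segment $[a,x]$ lies in $\operatorname{dom}(\partial f)$. On this segment $f$ and $g$ are continuous and convex, and their derivatives agree outside a countable set. So $f-g$ is constant on it, and (1) applies. □

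In infinite dimensions $\operatorname{dom}(\partial f)$ may not contain the segments used in this proof. We replace them by finite chains in the graph of the subdifferential. A related earlier result is the pathwise connectedness of the domain and range of a subdifferential, due to Veselý [14].

For $z=(x,p)\in X\times X^*$ put
$$\|z\|^2=\|x\|^2+\|p\|^2,\qquad c(z)=\langle p,x\rangle.$$
In the next three lemmas $G$ is the graph of $\partial F$, where $F$ is an lsc convex function on $X$. The set $G$ is closed, and $c(z-z')\ge0$ for $z,z'\in G$. The first lemma is known (see Simons and Wang [13]), and we recall its proof.

**LEMMA 5.** *For every $w\in X\times X^*$ and $\delta>0$ there is $\zeta\in G$ with $\|\zeta-w\|^2+2c(\zeta-w)<\delta$.*

**PROOF:** Let $w=(a,b)$. The function $F-\langle b,\cdot\rangle+\frac12\|\cdot-a\|^2$ is bounded below and has bounded sublevel sets. For $0<\gamma<1$, Ekeland's principle and the sum rule give $\zeta=(x,p)\in G$, with $x$ in a fixed bounded set, and $j\in X^*$ such that
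$$\|j\|=\|x-a\|,\qquad\langle j,x-a\rangle=\|x-a\|^2,\qquad\|p-b+j\|\le\gamma.$$
Then $\|\zeta-w\|^2+2c(\zeta-w)\le4\gamma\|x-a\|+\gamma^2$. This is less than $\delta$ for small $\gamma$. □

**LEMMA 6.** *Let $z,z'\in G$, $\ell=\|z-z'\|$ and $\eta>0$. There are points $z=z_0,z_1,\dots,z_m=z'$ in $G\cap B_{4\ell}(z)$ with $\sum_i\|z_{i+1}-z_i\|^2\le\eta$.*

**PROOF:** Assume $\ell>0$. We construct inductively chains in $G$ from $z$ to $z'$ with $2^k$ links, such that
$$C_k:=\sum_ic(z_{i+1}-z_i)<2^{-k}\ell^2.$$
For $k=0$ this holds because $c(z'-z)\le\ell^2/2$.

In each link $(a,b)$ of the $k$th chain, insert the point $\zeta$ given by Lemma 5 for the midpoint $w=(a+b)/2$. Since $c$ is a quadratic form,
$$c(\zeta-a)+c(b-\zeta)=2c(\zeta-w)+\tfrac12c(b-a).$$
Therefore
$$\|\zeta-w\|^2+c(\zeta-a)+c(b-\zeta)<\tfrac12c(b-a)+\delta.$$
Summing over the links and taking $\delta$ small, we get
$$\sum\|\zeta-w\|^2+C_{k+1}<2^{-k-1}\ell^2.\tag{7}$$
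Both terms on the left are nonnegative, so the induction continues.

By (7), all the points constructed lie within $\ell+\sum_{k\ge1}2^{-k/2}\ell<4\ell$ of $z$. Let $L_k=(\sum_i\|z_{i+1}-z_i\|^2)^{1/2}$ for the $k$th chain. Minkowski's inequality and (7) give $L_{k+1}\le L_k/\sqrt2+2^{-k/2}\ell$. Hence $L_k\le(1+\sqrt2\,k)2^{-k/2}\ell$, which tends to $0$. □

For a continuous function $u:G\to\mathbb R$, call a point of $G$ *singular* if $u$ is not constant on any of its neighbourhoods in $G$. The singular points form a closed set.

**LEMMA 7.** *Let $u:G\to\mathbb R$ be continuous, and let $(x,p),(x',p')\in G$ satisfy $u(x,p)\ne u(x',p')$. If $\alpha,\beta>0$, $\|x-x'\|\le\alpha$ and $\|p-p'\|\le\beta$, then there is a singular point $(y,q)$ with*
$$u(y,q)=u(x,p),\qquad\|y-x\|\le12\alpha,\qquad\|q-p\|\le12\beta.$$

**PROOF:** Replacing $F$ by $F(\alpha\,\cdot)/(\alpha\beta)$ divides the two components of its graph by $\alpha$ and $\beta$. We may thus assume $\alpha=\beta=1$. Put $a_0=(x,p)$, $b_0=(x',p')$ and $\ell=\|a_0-b_0\|\le\sqrt2$.

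Suppose that $u(a_k)=u(a_0)\ne u(b_k)$ and $\|a_k-b_k\|\le2^{-k}\ell$. By Lemma 6, join $a_k$ to $b_k$ by a chain with links of length at most $2^{-k-1}\ell$. Let $(a_{k+1},b_{k+1})$ be the first link along which $u$ changes. Then $\|a_{k+1}-a_k\|\le4\cdot2^{-k}\ell$.

Both sequences converge to a point $\zeta\in G$ with $\|\zeta-a_0\|\le8\ell<12$. By continuity, $u(\zeta)=u(a_0)\ne u(b_k)$ for all $k$. So $\zeta$ is singular. □

We can now show that the only obstruction to recovering a convex function on the domain of its subdifferential is a discontinuity.

**THEOREM 8.** *Let $f,g$ be lsc convex functions on a Banach space $X$ such that*
$$\partial f(x)\cap\partial g(x)\ne\emptyset\quad\text{for every }x\in\operatorname{dom}(\partial f).$$
*Then $f-g$ is constant on $\operatorname{dom}(\partial f)$ if, and only if, $g$ is continuous on each of the sets*
$$S_M=\{x:\partial f(x)\cap B_M(0)\ne\emptyset\},\qquad M>0.$$
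*In particular, $f-g$ is constant on $\operatorname{dom}(\partial f)$ whenever $g$ is continuous on that set.*

**PROOF:** The function $f$ is $M$-Lipschitz on $S_M$, so the condition is necessary.

Conversely, assume the condition. Then $h=f-g$ is continuous on every $S_M$. Hence $(x,p)\mapsto h(x)$ is continuous on the graph $G$ of $\partial f$. Let $Z$ be its singular set. By Lemma 7 it suffices to show that $Z$ is empty. Suppose it is not. We begin with a category argument of the kind familiar from the theory of the Denjoy integral.

The sets
$$E_n=\{x:\partial f(x)\cap\partial g(x)\cap B_n(0)\ne\emptyset\}$$
cover $\operatorname{dom}(\partial f)$. They are closed, by weak\* compactness of $B_n(0)$ and lower semicontinuity of $f$ and $g$. By Baire's theorem, some point $(x_0,p_0)\in Z$ has a neighbourhood in $Z$ contained in $E_n\times X^*$ for some $n$.

Translate the variable, subtract $p_0$ from both functions, and increase $n$. We may then assume $(x_0,p_0)=(0,0)$. Write $E=E_n$ and $Q_t=B_t(0)\times B_t(0)\subseteq X\times X^*$. For some $\rho>0$ we have
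$$(0,0)\in Z,\qquad Z\cap Q_{75\rho}\subseteq E\times X^*.\tag{8}$$

Define
$$\varphi(x)=\sup_{\|s\|\le n}\Big\{\langle s,x\rangle-\tfrac12f^*(s)-\tfrac12g^*(s)\Big\}.$$
Since $E\ne\emptyset$, this function is finite, convex and $n$-Lipschitz. Its conjugate equals $(f^*+g^*)/2$ on $B_n(0)$ and $+\infty$ elsewhere, because that function is convex and weak\* lsc.

By Fenchel's inequality, $\varphi\le(f+g)/2$, with equality on $E$. If $x\in E$ and $s\in\partial\varphi(x)$, then
$$\big[f(x)+f^*(s)-\langle s,x\rangle\big]+\big[g(x)+g^*(s)-\langle s,x\rangle\big]=0.$$
Both brackets are nonnegative, so $s\in\partial f(x)$.

Choose $\varepsilon\in(0,1/2]$ with $\varepsilon n\le\rho/100$, and put $F=(1-\varepsilon)f+\varepsilon\varphi$. Then $\partial F=(1-\varepsilon)\partial f+\varepsilon\partial\varphi$. Consequently
$$\partial F(x)\subseteq\partial f(x)\quad\text{and}\quad f(x)-F(x)=\tfrac\varepsilon2h(x)\qquad\text{for }x\in E.\tag{9}$$
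Moreover, whenever $m=(1-\varepsilon)p+\varepsilon s$ with $\|s\|\le n$,
$$\|m\|\le\|p\|+\rho/100,\qquad\|p\|\le2\|m\|+\rho/50.\tag{10}$$
In particular, $(x,m)\mapsto h(x)$ is also continuous on the graph $G'$ of $\partial F$. Let $Z'$ be its singular set there.

**CLAIM.** *If $(x,m)\in Z'\cap Q_\rho$, then $x\in E$.*

Take $(x^j,m^j)\to(x,m)$ in $G'$ with $h(x^j)\ne h(x)$. By (10), for large $j$ both $\partial f(x)$ and $\partial f(x^j)$ meet $B_{3\rho}(0)$. Apply Lemma 7 in $G$ with $\alpha=\|x^j-x\|$ and $\beta=6\rho$. We obtain $(y^j,q^j)\in Z$ with $y^j\to x$ and $\|q^j\|\le75\rho$. By (8), $y^j\in E$ for large $j$. Since $E$ is closed, the claim follows.

Let $(x,m),(x',m')\in Z'\cap Q_\rho$. By the claim and (9), both $f(x')-f(x)$ and $F(x')-F(x)$ lie between $\langle m,x'-x\rangle$ and $\langle m',x'-x\rangle$. Therefore
$$\tfrac\varepsilon2|h(x')-h(x)|\le\|m'-m\|\,\|x'-x\|.\tag{11}$$

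Next let $z=(x,m)$ and $z'=(x',m')$ be any points of $G'\cap Q_{\rho/2}$ with $\ell=\|z-z'\|\le\rho/24$. If $h(x)\ne h(x')$, apply Lemma 7 in $G'$ to the pairs $(z,z')$ and $(z',z)$, with $\alpha=\beta=\ell$. This gives two points of $Z'\cap Q_\rho$ at which $h$ takes the values $h(x)$ and $h(x')$. Their components differ by at most $25\ell$. In every case, then, (11) yields
$$|h(x')-h(x)|\le1250\,\varepsilon^{-1}\|z'-z\|^2.\tag{12}$$

By Lemma 6, any two points of $G'\cap Q_{\rho/50}$ are joined by chains in $G'\cap Q_{\rho/2}$ with arbitrarily small sums of squared link lengths. Summing (12) along these chains shows that $h$ is constant on $G'\cap Q_{\rho/50}$. By (10), it is constant on $G\cap Q_{\rho/100}$. This contradicts $(0,0)\in Z$. □

Theorem 8, relation (1) and Theorem 2 give the following.

**COROLLARY 9.** *Let $f,g$ be lsc convex functions on a Banach space whose subdifferentials share a selection. If one of the two functions is continuous on the common domain of the subdifferentials, then $f=g+C$ for some constant $C$.*

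The functions in Theorem 8 do not play symmetric roles, since $\operatorname{dom}(\partial g)$ may be larger than $\operatorname{dom}(\partial f)$. The continuity assumption there cannot be moved from $g$ to $f$.

**EXAMPLE.** With the coordinates, the vector $w$ and the map $\tau$ from the proof of Theorem 3, consider the closed convex set
$$K=\{x:\ |x_k|\le1\ \text{ and }\ \tau(x_k)\le x_{k+1}\le x_k\ \text{ for all }k\}.$$
On $K$ put $f(x)=\sum4^{-k}x_k$ and $g=f-L$, and let both be $+\infty$ elsewhere. The function $f$ is affine and continuous on $K$. The function $L=\inf_kx_k$ is affine and upper semicontinuous on $K$. So $f$ and $g$ are convex and lsc.

Let $p\in\partial f(x)$, and construct $y$ by iterating $\tau$ as in Claim B. Then $y\in K$ and all $r_k\ge0$, so (5) forces $x=y$. Thus either $L(x)=1$, or $x_N=-1$ for some $N$.

In the first case $g-f$ is minimal at $x$, so $p\in\partial g(x)$. In the second case $p-e_N^*\in\partial f(x)\cap\partial g(x)$, because $-1\le L(x')\le x'_N$ for all $x'\in K$. So the subdifferentials meet at every point of $\operatorname{dom}(\partial f)$.

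However, $0\in\partial f(-w)$. Also $\frac12e_1^*\in\partial f(w)$, since $1-x_k\le2^{k-1}(1-x_1)$ on $K$. Hence $f-g$ takes both values $\pm1$ on $\operatorname{dom}(\partial f)$.

Both operators in Theorem 3 are subdifferentials. Our last theorem shows that, in a Hilbert space, a subdifferential cannot share a selection with any other kind of maximal monotone operator.

**THEOREM 10.** *Let $A$ be a maximal monotone operator on a Hilbert space $H$. If $A$ has a cyclically monotone selection, then $A$ is the subdifferential of an lsc convex function.*

**PROOF:** We use the following standard facts. A Lipschitz map from an open ball of $H$ into $H$ is a gradient if, and only if, its circulation around every triangle vanishes. By Green's formula, this means that on every affine plane its tangential component has a symmetric derivative almost everywhere. For Lipschitz maps on a ball, being a gradient is therefore a local property, and it is preserved under uniform convergence.

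Put $T=A+I$ and $R=T^{-1}$. The map $R:H\to H$ is monotone and nonexpansive. By a theorem of Moreau [7], a nonexpansive gradient of a convex function on $H$ has the form $(I+\partial f)^{-1}$ with $f$ convex and lsc. It thus suffices to prove that $R$ is a gradient. Let $Z$ be the closed set of points near which $R$ is not a gradient, and suppose $Z\ne\emptyset$.

By Theorem 2 there is an lsc convex $g$ such that $\partial g$ contains the given selection. Put $\psi=g+\frac12\|\cdot\|^2$ and
$$\Gamma_n=\{(x,s):s\in T(x)\cap\partial\psi(x),\ \|s\|\le n\}.$$
The projections $E_n$ of these sets on the first factor cover $R(H)=\operatorname{dom}(A)$. They are closed, because maximal monotone graphs are sequentially closed in the strong$\times$weak topology.

Apply Baire's theorem to the cover of $Z$ by the closed sets $R^{-1}(E_n)$. After subtracting the same constant vector from $A$ and $\partial g$ and increasing $n$, we obtain $r>0$ such that
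$$0\in Z,\qquad R(Z\cap B_r(0))\subseteq E:=E_n.\tag{13}$$

Define
$$\varphi(y)=\sup\{\psi(x)+\langle s,y-x\rangle:(x,s)\in\Gamma_n\}.$$
This function equals $\psi$ on $E$, and it is finite, convex and $n$-Lipschitz. We first check that
$$\partial\varphi(x)\subseteq T(x)\qquad\text{for }x\in E.\tag{14}$$

Fix $d\in H$. For $t>0$, choose $(x_t,s_t)\in\Gamma_n$ attaining the supremum for $\varphi(x+td)$ within $t^2$. Strong convexity of $\psi$ gives
$$-nt\|d\|\le\varphi(x+td)-\varphi(x)\le t\langle s_t,d\rangle-\tfrac12\|x-x_t\|^2+t^2.$$
Hence $x_t\to x$ as $t\searrow0$. Along a sequence, $s_t$ converges weakly to some $s\in T(x)$, and the directional derivative satisfies $\varphi'(x;d)\le\langle s,d\rangle$. Since $T(x)$ is closed and convex, (14) follows by separation.

For $\varepsilon>0$ with $\varepsilon n\le r/2$, put $R_\varepsilon=(T+\varepsilon\partial\varphi)^{-1}$. This is the resolvent of a maximal monotone operator, so it is everywhere defined and nonexpansive. Let $U$ be the open ball of radius $r/2$ about $0$, and let
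$$W=\{p\in U:R_\varepsilon p\in E\}.$$

**CLAIM A.** *$R_\varepsilon$ is a gradient near every point of $U\setminus W$.*

Let $\varphi_\mu$ be the Moreau envelope of $\varphi$ with parameter $\mu>0$. Its gradient is Lipschitz, is bounded by $n$, and satisfies $\nabla\varphi_\mu(x)\in\partial\varphi(x-\mu\nabla\varphi_\mu(x))$. Put $R_{\varepsilon,\mu}=(T+\varepsilon\nabla\varphi_\mu)^{-1}$.

Write $x=R_\varepsilon p$, $x_\mu=R_{\varepsilon,\mu}p$ and $s_\mu=\nabla\varphi_\mu(x_\mu)$. Take $s\in\partial\varphi(x)$ with $p-\varepsilon s\in T(x)$. Monotonicity of $A$ and of $\partial\varphi$ gives
$$\|x-x_\mu\|^2\le-\varepsilon\langle s-s_\mu,x-x_\mu\rangle\le\varepsilon\mu\langle s-s_\mu,s_\mu\rangle\le\varepsilon\mu n^2.$$
So $R_{\varepsilon,\mu}\to R_\varepsilon$ uniformly. Each point of $U\setminus W$ is therefore the centre of an open ball $U_1\subseteq U$ such that $R_{\varepsilon,\mu}(U_1)\cap E=\emptyset$ for all small $\mu$.

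Fix such a $\mu$. For $p\in U_1$ put $x(p)=R_{\varepsilon,\mu}p$ and $a(p)=p-\varepsilon\nabla\varphi_\mu(x(p))$. The map $a$ is Lipschitz, $\|a(p)\|<r$, and $R(a(p))=x(p)\notin E$. By (13), $R$ is a gradient near $a(p)$. Along any closed Lipschitz curve sufficiently close to $p$, integration by parts gives
$$\oint\langle x,dp\rangle=\oint\langle R(a),da\rangle-\varepsilon\oint\langle\nabla\varphi_\mu(x),dx\rangle=0.$$
Thus $R_{\varepsilon,\mu}$ is a gradient on $U_1$, and so is its uniform limit $R_\varepsilon$.

**CLAIM B.** *On every affine plane $\Pi$, the tangential component of $R_\varepsilon$ has a symmetric derivative at almost every point of $W\cap\Pi$.*

Let $p,p'\in W$, $x=R_\varepsilon p$ and $x'=R_\varepsilon p'$. Write $p=a+\varepsilon s$ with $a\in T(x)$ and $s\in\partial\varphi(x)$, and similarly $p'=a'+\varepsilon s'$. By (14), $s'\in T(x')$. Monotonicity of $T$ gives
$$\langle a,x'-x\rangle\le\langle s',x'-x\rangle,\qquad\varepsilon\langle s'-s,x'-x\rangle\le\langle p'-p,x'-x\rangle\le\|p'-p\|^2.$$
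Since $\langle s,x'-x\rangle\le\varphi(x')-\varphi(x)$, we deduce
$$\langle p,x'-x\rangle\le(1+\varepsilon)\big(\varphi(x')-\varphi(x)\big)+\varepsilon^{-1}\|p'-p\|^2.$$
Every finite cycle $(p_i)$ in $W$ therefore satisfies
$$\sum_i\langle p_i,R_\varepsilon p_{i+1}-R_\varepsilon p_i\rangle\le\varepsilon^{-1}\sum_i\|p_{i+1}-p_i\|^2.\tag{15}$$

Almost every $p\in W\cap\Pi$ is a density point of $W\cap\Pi$ at which the tangential component has a derivative $M$. Fix such a point. Given a finite cycle $(u_i)$ in the direction space of $\Pi$, density provides points $p_i=p+tu_i+o(t)$ in $W\cap\Pi$.

The left side of (15) is unchanged if its first factors $p_i$ are replaced by $p_i-p$. Dividing by $t^2$ and letting $t\searrow0$, we get
$$\sum_i\langle u_i,M(u_{i+1}-u_i)\rangle\le\varepsilon^{-1}\sum_i\|u_{i+1}-u_i\|^2.$$
Apply this to regular polygons inscribed in the unit circle, with both orientations, and let the number of vertices tend to infinity. In orthonormal coordinates we obtain $\pm\pi(M_{12}-M_{21})\le0$. So $M$ is symmetric.

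The two claims show that $R_\varepsilon$ is a gradient on $U$. Since $R_\varepsilon p=R(p-\varepsilon s)$ for some $s$ with $\|s\|\le n$, we have $\|R_\varepsilon p-Rp\|\le\varepsilon n$. Letting $\varepsilon\searrow0$, we conclude that $R$ is a gradient on $U$. This contradicts $0\in Z$. □

Combining Theorem 10 with Corollary 9, we obtain uniqueness among all maximal monotone operators.

**COROLLARY 11.** *Let $f$ be an lsc convex function on a Hilbert space which is continuous on $\operatorname{dom}(\partial f)$. Then $\partial f$ is the only maximal monotone operator that shares a selection with $\partial f$.*

**FINAL CONCLUSION.** For subdifferentials, (Q) has an unconditional affirmative answer exactly in finite dimensions. In all Banach spaces, the continuity condition of [4, Proposition 4] restores uniqueness. The proof of Theorem 10 uses the Lipschitz continuity of resolvents, and we do not know whether that theorem and Corollary 11 hold in every Banach space.

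## REFERENCES

[1] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland Mathematics Studies **5** (North-Holland, Amsterdam, 1973).

[2] R.S. Burachik, J.E. Martínez-Legaz and M. Rocco, 'On a sufficient condition for equality of two maximal monotone operators', *Set-Valued Var. Anal.* **18** (2010), 327–335.

[3] M.G. Crandall and A. Pazy, 'Semi-groups of nonlinear contractions and dissipative sets', *J. Funct. Anal.* **3** (1969), 376–418.

[4] A. Daniilidis, 'Subdifferentials of convex functions and sigma-cyclic monotonicity', *Bull. Austral. Math. Soc.* **61** (2000), 269–276.

[5] P. Kocourek, 'An elementary new proof of the determination of a convex function by its subdifferential', *Optimization* **59** (2010), 1231–1233.

[6] J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces I* (Springer-Verlag, Berlin, 1977).

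[7] J.-J. Moreau, 'Proximité et dualité dans un espace hilbertien', *Bull. Soc. Math. France* **93** (1965), 273–299.

[8] B.T. Nguyen and P.D. Khanh, 'Faces and support functions for the values of maximal monotone operators', arXiv:1911.04892.

[9] P. Pérez-Aros, D. Salas and E. Vilches, 'Determination of convex functions via subgradients of minimal norm', *Math. Program.* **190** (2021), 561–583.

[10] R.R. Phelps, *Convex functions, monotone operators and differentiability* (2nd edition), Lecture Notes in Mathematics **1364** (Springer-Verlag, Berlin, 1993).

[11] L. Qi, 'Uniqueness of the maximal extension of a monotone operator', *Nonlinear Anal.* **7** (1983), 325–332.

[12] R.T. Rockafellar, 'On the maximal monotonicity of subdifferential mappings', *Pacific J. Math.* **33** (1970), 209–216.

[13] S. Simons and X. Wang, 'Ubiquitous subdifferentials, $r_L$-density and maximal monotonicity', *Set-Valued Var. Anal.* **23** (2015), 631–642.

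[14] L. Veselý, 'A parametric smooth variational principle and support properties of convex sets and functions', *J. Math. Anal. Appl.* **350** (2009), 550–561.
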